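# Learning cross-layer dependence when dyads are dependent: an entropy criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable multilayer network models leave the basis network unrestricted, but require dyads to be independent given that network. We remove this requirement. A layer may enter the likelihood through an unknown function of a specified summary, such as its degrees and triangle counts, and this function is eliminated by conditioning. For models with at least three layers and bounded change statistics, we show that a fixed number of local, non-degenerate cross-layer effects can be estimated from one network at rate $n^{-1/2}$, where $n$ counts the usable dyads. No mixing condition is needed, and the summary may take $e^{cn}$ values for a small constant $c$. For a single pairwise interaction, when the partner layer has bounded change statistics, we obtain an exact criterion: locally uniform root-$n$ estimation is possible if and only if conditioning leaves the layer with min-entropy of order $n$. For this interaction we also find the sharp threshold for the size of the summary when the log-likelihood concentrates, and give exact confidence intervals. If the dyads are in fact independent, with laws constant within known strata, a summary with $e^{o(n)}$ values costs nothing asymptotically relative to the classical stratified analysis.

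## 1. Introduction

A multilayer network records several kinds of ties among one set of nodes, and a basic question is whether a tie in one layer makes a tie in another more likely [15, 18]. Li and Stewart [16] address this question with separable models. A basis network, whose law is unspecified, determines which pairs of nodes are connected at all. Each connected pair then draws its layers independently from a Markov random field. They identify this conditional independence as their key assumption and leave its relaxation open. The assumption is restrictive: given the basis network, a layer can have no tendency of its own to form triangles or hubs.

When the target is cross-layer dependence, the dependence among dyads is a nuisance. Existing theory treats such a nuisance in one of two ways.

1. It can be estimated together with the target, typically by pseudolikelihood or composite likelihood [4, 7, 20, 23]. This accommodates dependent edges, but the error bounds concern the whole parameter and deteriorate as the model grows.
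2. It can be removed by conditioning [1]. For networks, the standard theory assumes independent dyads and conditions within small configurations such as tetrads [11, 14]. The full conditional likelihood does not factorize, and it is often unclear whether it retains any information. Dano, Graham and Sbai Sassi [8] raise this question for a dynamic model.

We answer the question for a large class of multilayer models with dependent dyads. Our contributions are as follows.

1. We show that the conditional Fisher information is of order $n$ whenever the change statistics of the cross-layer effects remain exponentially hard to guess after conditioning. Apart from boundedness, the only condition on the joint law concerns single-edge changes in the partner layer (Theorem 1).
2. We deduce sub-Gaussian error bounds at rate $n^{-1/2}$ for a fixed number of effects. With bounded change statistics in both layers and local, non-degenerate effects, these hold for every summary with at most $e^{cn}$ values (Theorem 2 and Corollary 1).
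3. For a single pairwise interaction, we prove that the entropy condition is also necessary, and we determine how large a summary can be when the log-likelihood concentrates (Theorems 3 and 4).
4. For the same interaction, we give exact tests under dependence, and show that the protection against dependence is asymptotically free in stratified independent models when the summary has $e^{o(n)}$ values (Theorem 5 and Corollary 2).

The closest mathematical antecedents are anti-concentration theorems for the inner product of two independent vectors of high entropy, due to Chakrabarti and Regev [3], Vidick [24], Sherstov [19], and Rao and Yehudayoff [17]. Our use of a large well-conditioned subspace follows [19, 24]. Here the two vectors interact, and we decouple them with auxiliary variables in the manner of Edwards and Sokal [9]. Other borrowed ideas are credited where they are used.

Section 2 introduces the models. Section 3 treats estimation and its limits, Section 4 treats normal approximation and model selection, and Section 5 concludes. Proofs are in the appendices.

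## 2. Modeling cross-layer dependence with dependent dyads

Let $X=(X^{(1)},\dots,X^{(K)})$ consist of $K\ge3$ undirected graphs on $N$ nodes. The basis network $Y$ is their union, and its edges are the *activated dyads*. Let $h(x,y)$ indicate that $y$ is the union of the layers of $x$. A *change statistic* is the change in a statistic, or in the log-probability, caused by toggling one edge. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 A class of models with dependent dyads

Consider distributions of the form

$$
\mathbb P(x,y)=g(y)\,h(x,y)\,f(x,\theta)\,W\big(T_1(x^{(1)}),\dots,T_K(x^{(K)})\big)\,\psi(y). \tag{1}
$$

Here $g$ is the arbitrary law of $Y$, $f$ is a log-linear specification of the cross-layer effects, and $\psi$ normalizes the law of $X$ given $Y$. The summaries $T_k$ are known, and the function $W\ge0$ is unknown. Both may depend on $y$. The separable models of [16] have $W\equiv1$. Their pairwise specification is

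$$
\log f(x,\theta)=\sum_{\{i,j\}}\Big(\sum_k\theta_kx^{(k)}_{ij}+\sum_{k<l}\theta_{kl}x^{(k)}_{ij}x^{(l)}_{ij}\Big).
$$

Fix two layers $k\ne l$. Call a dyad *usable* if it has an edge in some third layer. Let $E$ be the set of usable dyads and $n=|E|$. Write $U$ and $Z$ for the restrictions of layers $k$ and $l$ to $E$. We condition throughout on $Y$ and on all edge variables other than $U$ and $Z$. Our results concern conditional laws of the form

$$
\mathbb P(U=u,Z=z)=w(T(u),z)\,e^{\langle\theta,s(u,z)\rangle},\qquad s(u,z)=\sum_{e=1}^n z_e\,\varphi_e(u). \tag{2}
$$

The summary $T$ and the change statistics $\varphi_e(u)\in\mathbb Z^p$ are known, while $\theta\in\mathbb R^p$ and $w\ge0$ are unknown. We write $\theta^\star$ for the data-generating parameter and $|T|$ for the number of values of $T$. We call $p=1$, $\varphi_e(u)=u_e$ the *overlap case*.

**Proposition 1.**

1. *With the pairwise specification, model (1) gives the overlap case of (2), with $\theta=\theta_{kl}$ and $\log|T|\le\log|T_k|+(K-1)\log(n+1)$.*
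2. *Under (2), the law of $U$ given $T(U)=\tau$ and $Z=z$ is*

$$
\mu_\theta(u)=\mathbb 1\{T(u)=\tau\}\,e^{\langle\theta,s(u,z)\rangle-A(\theta)},\qquad A(\theta)=\log\sum_{u:\,T(u)=\tau}e^{\langle\theta,s(u,z)\rangle}. \tag{3}
$$

*It involves neither $g$ nor $w$.*

We regard $\mu_\theta$ and $A$ as random through $(T,Z)$. The conditional log-likelihood is $\ell(\theta)=\langle\theta,S\rangle-A(\theta)$, where $S=s(U,Z)$. The conditional Fisher information is $I(\theta)=\nabla^2A(\theta)$.

The number $n$ is typically proportional to the number of activated dyads. Suppose that toggling one edge while keeping $Y$ fixed changes the probability by a factor of at most $e^B$. Then, given $Y$, $n$ stochastically dominates a binomial variable with $\|Y\|_1$ trials and success probability $1/(1+e^B)$.

### 2.2 Examples

*Within-layer dependence.* If $T_k$ lists $q$ counts of subgraphs of bounded size, then $\log|T_k|=O(q\log N)$. Model (1) then allows every exponential-family random graph term built from these counts, including nonlinear ones. With the usual dense scaling [5], linear terms have bounded change statistics at every parameter value, including at phase transitions.

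Much larger summaries are possible. Let $T_k$ list the degree and the triangle count of every node. If $Y$ has degrees $d_i$ with average $\bar d$, then

$$
\log|T_k|\le3\sum_i\log(1+d_i)\le3N\log(1+\bar d).
$$

This is a small fraction of $\|Y\|_1=N\bar d/2$ once $\bar d$ is a large constant.

*Cross-layer effects between different dyads.* Let $\varphi_e(u)$ have two entries: $u_e$, and the number of two-paths in layer $k$ that join the endpoints of $e$. The second parameter measures the tendency of layer $l$ to close two-paths of layer $k$. Terms of this statistic that do not involve $z$ are summed and appended to $T$.

*Higher-order interactions.* The interactions of [16] that involve both layers $k$ and $l$ correspond to $\varphi_e(u)=u_er_e$, where $r_e$ lists products of the remaining layers at dyad $e$.

## 3. Estimation of cross-layer dependence

Fix $B\ge1$.

**Assumption 1.** We have $\|\theta^\star\|\le B$ and $\|\varphi_e(u)\|\le B$ for all $e$ and $u$. Moreover, $w(\tau,z)\le e^Bw(\tau,z')$ whenever $z$ and $z'$ differ in one coordinate.

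The constant $B$ may be large, so this is not a weak dependence condition. It places no restriction on how $w$ varies with $\tau$. Some condition on $Z$ is needed: in the overlap case, if $Z\equiv1$ and $T$ contains the edge count, then $\theta$ is not identifiable.

For $\delta>0$, let $\mathcal U_\delta$ be the event, determined by $(T,Z)$, that

$$
\mu_{\theta^\star}\Big\{u:\sum_{e=1}^n\big(\langle a,\varphi_e(u)\rangle-v_e\big)^2\le\delta n\Big\}\le e^{-\delta n}
\quad\text{for all unit }a\in\mathbb R^p\text{ and all }v\in\mathbb R^n. \tag{4}
$$

On this event, any approximate guess of the change statistics has exponentially small probability of being right.

In the overlap case, (4) is a condition on the *residual min-entropy*

$$
R=-\log\max_u\mu_{\theta^\star}(u).
$$

Clearly $\mathcal U_\delta$ implies $R\ge\delta n$. Conversely, let $h_2$ be the binary entropy function, and choose $0<\delta'\le\min(\delta/2,1/8)$ with $h_2(4\delta')\le\delta/2$. The binary vectors within squared distance $\delta'n$ of a point lie in a Hamming ball of radius $4\delta'n$, which has at most $e^{\delta n/2}$ elements. Hence

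$$
\{R\ge\delta n\}\subseteq\mathcal U_{\delta'}. \tag{5}
$$

**Theorem 1.** *Let model (2) satisfy Assumption 1, and let $\delta>0$. There are constants $c,C>0$ and $r\in(0,1]$, depending only on $(B,p,\delta)$, such that*

$$
\mathbb P\Big(\mathcal U_\delta\cap\Big\{\inf_{\|\theta-\theta^\star\|\le r}\lambda_{\min}(I(\theta))<cn\Big\}\Big)\le Ce^{-cn}.
$$

Lower bounds on the information are commonly imposed as assumptions in the theory of network models. Theorem 1 derives one, with constants that depend on neither the summary nor the basis network.

When $p=1$, let $\hat\theta$ maximize $\ell$ over $[-\infty,\infty]$, with $\hat\theta=0$ if $\ell$ is constant.

When $p>1$, we also need an upper bound on the score, whose variance can be of order $n^2$ when phases coexist. We obtain one by conditioning on a little more, using the Gaussian channel of stochastic localization [10]. Generate $\zeta_e=\varphi_e(U)+\sigma G_e$ with independent standard normal vectors $G_e$. Let $\hat\theta$ maximize the conditional likelihood given $(T,Z,\zeta)$. This amounts to weighting each $u$ in (3) by $\exp\{-\sum_e\|\zeta_e-\varphi_e(u)\|^2/(2\sigma^2)\}$. If no maximizer exists, we count the error as infinite.

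**Theorem 2.** *Let model (2) satisfy Assumption 1, and let $\delta>0$. If $p>1$, fix $\sigma\ge\sigma_0$, where $\sigma_0$ depends only on $(B,p,\delta)$. There are $c,C>0$, depending only on $(B,p,\delta,\sigma)$, such that*

$$
\mathbb P\big(\mathcal U_\delta\cap\{\|\hat\theta-\theta^\star\|\ge t/\sqrt n\}\big)\le Ce^{-ct^2},\qquad 0<t\le\sqrt n.
$$

The event $\mathcal U_\delta$ can be guaranteed by counting the values of $T$, under the following condition.

**Assumption 2.**

(a) $\mathbb P(u,z)\le e^B\,\mathbb P(u',z)$ whenever $u$ and $u'$ differ in one coordinate.

(b) Each $\varphi_e$ depends on at most $B$ coordinates of $u$, and each coordinate enters at most $B$ of the $\varphi_e$.

(c) $\sum_e\operatorname{Cov}(\varphi_e(U^\circ))\succeq(n/B)\,\mathrm{Id}_p$, where $U^\circ$ is a vector of independent fair bits.

Parts (b) and (c) involve only known quantities. In the overlap case they hold on every basis network, with $B=4$. For higher-order interactions they require $\sum_er_er_e^\top$ to have smallest eigenvalue of order $n$. For the two-path effect, it suffices that each activated dyad lies in boundedly many triangles of $Y$ and that a positive fraction of $E$ lies in triangles of $E$.

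**Corollary 1.** *Under Assumptions 1 and 2, there are $c_0,C>0$, depending only on $(B,p)$, such that $\log|T|\le c_0n$ implies $\mathbb P(\mathcal U_{c_0})\ge1-Ce^{-c_0n}$. Consequently, with $\sigma$ and the dependence of the constants as in Theorem 2,*

$$
\mathbb P\big(\|\hat\theta-\theta^\star\|\ge t/\sqrt n\big)\le Ce^{-ct^2},\qquad 0<t\le\sqrt n.
$$

This is the rate available with independent dyads and a fixed number of parameters. Here it holds although $w$ may have exponentially many free values.

We turn to converse results, which concern the overlap case of class (2). Let $\mathbb P_\theta$ be the law under which $(T,Z)$ has its data-generating distribution and $U$ is then drawn from $\mu_\theta$. Each $\mathbb P_\theta$ has the form (2) with parameter $\theta$, although it need not satisfy Assumption 1. Also, $\mathbb P_{\theta^\star}=\mathbb P$.

Call an estimator $\tilde\theta$ *locally uniformly root-$n$ consistent* if for every $\eta>0$ there are $r,C>0$ with

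$$
\limsup_{n\to\infty}\ \sup_{|\theta-\theta^\star|\le r}\mathbb P_\theta\big(|\tilde\theta-\theta|>C/\sqrt n\big)\le\eta.
$$

**Theorem 3.** *Consider a sequence of models (2) in the overlap case that satisfy Assumption 1 with a common $B$. The following are equivalent.*

1. *The ratio $n/R$ is bounded in probability as $n\to\infty$.*
2. *The conditional maximum likelihood estimator is locally uniformly root-$n$ consistent.*
3. *Some estimator is locally uniformly root-$n$ consistent.*

Thus the interaction can be learned at the parametric rate exactly when the layer is exponentially hard to reconstruct from its summary and the other layers.

The next result expresses this criterion through the size of the summary. Let $\iota=-\log\mathbb P(U\mid Z)$, evaluated at the data. Its mean is the conditional Shannon entropy $H(U\mid Z)$.

**Theorem 4.** *Consider the overlap case under Assumption 1, and let $\delta>0$.*

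1. *If $\mathbb P(\iota\le\log|T|+\delta n)\le e^{-\delta n}$, then $\mathbb P(|\hat\theta-\theta^\star|\ge t/\sqrt n)\le Ce^{-ct^2}$ for $0<t\le\sqrt n$, with constants depending only on $(B,\delta)$.*
2. *Suppose that $\mathbb P(\iota>\log M-\delta n)\le\eta$ for a positive integer $M$, and that $\theta^\star\ge0$. There is a statistic $T'$ with at most $M$ values and the following property. For every $\theta\ge\theta^\star$, some model (2) with summary $(T,T')$ and parameter $\theta$ lies within total variation distance $\eta+e^{-\delta n}$ of $\mathbb P$. That model satisfies Assumption 1 with constant $B+|\theta-\theta^\star|$. If $\theta^\star\le0$, the same holds for $\theta\le\theta^\star$.*

Suppose that the data-generating model has a summary with $e^{o(n)}$ values and that $\iota/n$ concentrates exponentially about its mean. By Hoeffding's inequality, this includes the pairwise separable models with fixed $K$ and bounded parameters. Theorem 4 then gives a sharp threshold for enlarged summaries at

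$$
\log|T|=H(U\mid Z).
$$

Every summary that falls below the threshold by a fixed multiple of $n$ permits root-$n$ estimation. Some summary that exceeds it by an arbitrarily small multiple of $n$ rules out uniformly consistent estimation.

## 4. Normal approximation and model selection

We next ask what is lost by guarding against dependence that is absent. Suppose that the pairs $(U_e,Z_e)$ are independent, with $2\times2$ probability tables $q_e$ that share the log odds ratio $\theta^\star$. Define

$$
I_e=\Big(\sum_{a,b\in\{0,1\}}\frac1{q_e(a,b)}\Big)^{-1},\qquad \mathcal I_n=\sum_{e=1}^nI_e.
$$

**Theorem 5.** *Consider the overlap case with independent pairs as above, and with all cell probabilities at least a fixed $\kappa>0$. Suppose that the dyads are partitioned into strata on which $q_e$ is constant, and that $T$ determines the total of $U$ in each stratum. If $\log|T|=o(n)$, then*

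$$
\sqrt{\mathcal I_n}\,(\hat\theta-\theta^\star)\xrightarrow{d}N(0,1).
$$

The variance $1/\mathcal I_n$ is the classical one for a common log odds ratio [25], however nonlinear the rest of the summary may be. In a pairwise separable model, the strata are the patterns of the remaining layers. For $K=3$ that model is saturated, and its maximum likelihood estimator of $\theta_{kl}$ is the sample log odds ratio on $E$. In that case $\hat\theta$ has the same limit law as the estimator of [16].

### 4.1 Model selection via exact tests with FDR control

Under dependence, inference does not require a normal approximation. For $p=1$, define

$$
\pi(\theta)=2\min\{\mu_\theta(s\ge S),\ \mu_\theta(s\le S)\},\qquad \mathcal C_\alpha=\{\theta:\pi(\theta)>\alpha\}.
$$

**Corollary 2.** *Let $\alpha\in(0,1)$.*

1. *In every model (2) with $p=1$, we have $\mathbb P(\theta^\star\in\mathcal C_\alpha)\ge1-\alpha$. Under the conditions of Corollary 1, for $0<t\le\sqrt n$, the set $\mathcal C_\alpha$ lies in $(\theta^\star-t/\sqrt n,\ \theta^\star+t/\sqrt n)$ with probability at least $1-(C/\alpha)e^{-ct^2}$.*
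2. *In the pairwise model (1), apply the Benjamini–Yekutieli procedure [2] at level $\alpha$ to the values $\pi(0)$ of all pairs of layers. The false discovery rate is at most $\alpha$ for all $N$, $g$ and $W$. If a pair satisfies the conditions of Corollary 1 and $|\theta^\star_{kl}|\ge t/\sqrt n$ with $0<t\le\sqrt n$, then it is selected with conditional probability at least $1-(CK^4/\alpha)e^{-ct^2}$.*

## 5. Discussion

Conditional independence of dyads is not needed to learn cross-layer dependence at the parametric rate. For a pairwise interaction under Assumption 1, what matters is whether the nuisance summary leaves a linear amount of min-entropy in the layer.

The results have several limitations. The summary must be specified, and dependence that it does not capture can invalidate the inference. The constants are not optimized and deteriorate with $B$, so layers that occupy a vanishing fraction of the usable dyads are outside Corollary 1. The converse results concern a single pairwise interaction. Finally, we make no claim of polynomial running time, since evaluating $A$ requires summing over a level set of $T$. It would be useful to know which summaries permit efficient computation at the same statistical rate.

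## Appendix A: Proof of Proposition 1

A third layer activates each dyad of $E$, so $h=1$ for every $(u,z)$. The terms of $\log f$ that involve $u$ are

$$
\theta_k\sum_eu_e+\sum_{j\ne k,l}\theta_{kj}\sum_eu_ex_e^{(j)}+\theta_{kl}\sum_eu_ez_e.
$$

Let $T$ consist of $T_k$ and the first $K-1$ of these sums, each of which has at most $n+1$ values. Every factor other than $\exp(\theta_{kl}\sum_eu_ez_e)$ is then a function of $(T(u),z)$. This proves part 1. Part 2 holds because $w(T(u),z)$ is constant given $(T,Z)$. ∎

## Appendix B: From entropy to variance

We use the restricted invertibility theorem of Bourgain and Tzafriri in the form proved by Spielman and Srivastava. The following is [22, Theorem 2] for an orthogonal projection, the standard basis and $\epsilon=1/2$.

**Lemma 1.** *Let $\Pi$ be an orthogonal projection of rank $k$ on $\mathbb R^d$. There is a set $D\subseteq\{1,\dots,d\}$ with $|D|\ge\lfloor k/4\rfloor$ such that $\|\Pi v\|^2\ge k\|v\|^2/(4d)$ for every $v$ supported on $D$.*

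The next lemma is the main step of the paper.

**Lemma 2.** *Let*

$$
Q_\theta(u,z)\propto\omega(u)\,\nu(z)\,e^{\langle\theta,s(u,z)\rangle},
$$

*where $\omega\ge0$ is not identically zero, $\nu>0$, and $\nu(z)\le e^B\nu(z')$ whenever $z$ and $z'$ differ in one coordinate. Suppose that $\|\theta\|\le B+1$ and $\|\varphi_e\|\le B$. Fix a unit vector $a$ and put $V_e=\langle a,\varphi_e(U)\rangle$. Call $z$ spread if*

$$
Q_\theta(\|V-v\|^2\le\delta n\mid Z=z)\le e^{-\delta n}\quad\text{for all }v\in\mathbb R^n.
$$

*There are $c_1,C_1>0$, depending only on $(B,p,\delta)$, such that*

$$
Q_\theta\big(Z\text{ is spread and }\operatorname{Var}(\langle V,Z\rangle\mid Z)\le c_1n\big)\le C_1e^{-c_1n}.
$$

*Proof.* All constants below depend only on $(B,p,\delta)$. We may assume that $n$ is large.

**Step 1: discretization.** The set $\{\langle a,\varphi\rangle:\varphi\in\mathbb Z^p,\ \|\varphi\|\le B\}$ has at most $L=(2B+1)^p$ elements. Sort them, and cut the list at every gap of length at least $\Delta=\sqrt\delta/L$. The resulting groups have diameter at most $\sqrt\delta$ and are separated by at least $\Delta$.

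Let $\xi_e$ be the group containing $V_e$. Each value of $\xi=(\xi_e)$ confines $V$ to a ball of squared radius $\delta n$. Therefore

$$
H(\xi\mid Z=z)\ge\delta n\quad\text{for spread }z. \tag{6}
$$

**Step 2: decoupling.** Put $b=B(B+1)$, and choose $\rho\in(0,1/2]$ with $h_2(\rho)\le\delta/2$. Given $(U,Z)$, place each $e$ in a random set $J$ independently, with probability

$$
\rho\exp\{-b-Z_e\langle\theta,\varphi_e(U)\rangle\}\in[\rho e^{-2b},\rho].
$$

The joint law of $(U,Z,J)$ is proportional to

$$
\omega(u)\,\nu(z)\,(\rho e^{-b})^{|J|}\prod_{e\notin J}\big(e^{z_e\langle\theta,\varphi_e(u)\rangle}-\rho e^{-b}\big).
$$

Let $F=(J,Z_{J^c})$. Given $F$, the variables $U$ and $Z_J$ are independent, and the law of $Z_J$ is proportional to $\nu(\cdot,Z_{J^c})$. In particular, $U$ has the same law given $(J,Z)$ as given $F$.

**Step 3: entropy remains on $J$.** Fix a spread $z$, and condition on $Z=z$ throughout this step. We adapt the proof of Shearer's inequality [6] to a set $J$ that depends on $\xi$. Since $H(J)\le nh_2(\rho)$, (6) gives $H(\xi\mid J)\ge\delta n/2$. By the chain rule, and because conditioning reduces entropy,

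$$
H(\xi_J\mid J)\ge\sum_e\mathbb P(e\in J)\,H(\xi_e\mid\xi_{<e},\,J\setminus\{e\},\,e\in J). \tag{7}
$$

For a nonnegative vector $x$, put $\Phi(x)=\sum_ix_i\log(\|x\|_1/x_i)$. This function is homogeneous of degree one and nondecreasing in each coordinate. The $e$th term of (7) equals

$$
\sum_{\beta,j}\Phi\Big(\big(\mathbb P(\xi_e=i,\ \xi_{<e}=\beta,\ J\setminus\{e\}=j,\ e\in J)\big)_i\Big).
$$

Given $U$ and $J\setminus\{e\}$, the event $e\in J$ has probability at least $\rho e^{-2b}$. Each probability in the last display is therefore at least $\rho e^{-2b}$ times the same probability with $e\in J$ omitted. So the $e$th term of (7) is at least

$$
\rho e^{-2b}H(\xi_e\mid\xi_{<e},J\setminus\{e\})\ge\rho e^{-2b}H(\xi_e\mid\xi_{<e},J).
$$

Summing over $e$ gives $H(\xi_J\mid J)\ge2\gamma n$, where $\gamma=\rho e^{-2b}\delta/4$.

Let $\mathcal R$ be the event that the law of $\xi_J$ given $F$ has entropy at least $\gamma n$. This event is determined by $F$. That entropy never exceeds $n\log L$, and by Step 2 its mean given $Z=z$ is the quantity just bounded. Hence

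$$
\mathbb P(\mathcal R\mid Z=z)\ge\gamma/\log L\quad\text{for spread }z. \tag{8}
$$

**Step 4: a well-conditioned block.** Fix a value of $F$ in $\mathcal R$ and condition on it. Let $\Sigma=\operatorname{Cov}(V\mid F)$, and let $\lambda_i$ be the eigenvalues of its principal submatrix $\Sigma_J$.

Let $G$ be an independent standard normal vector indexed by $J$. From $V_e+\varsigma G_e$ one can recover $\xi_e$ unless $|\varsigma G_e|\ge\Delta/2$. By Fano's inequality, applied to each coordinate, a small enough constant $\varsigma>0$ gives $H(\xi_J\mid V_J+\varsigma G)\le\gamma n/2$.

The mutual information between $V_J$ and $V_J+\varsigma G$ is thus at least $\gamma n/2$. Since normal laws maximize entropy for a given covariance, and $\log(1+x)\le\sqrt x$,

$$
\gamma n\le\sum_i\log(1+\lambda_i/\varsigma^2)\le\varsigma^{-1}\sum_i\sqrt{\lambda_i}.
$$

Put $\lambda=(\varsigma\gamma/2)^2$. The eigenvalues below $\lambda$ contribute at most $\varsigma\gamma n/2$ to $\sum_i\sqrt{\lambda_i}$. Also $\sum_i\lambda_i\le B^2n$. By the Cauchy–Schwarz inequality, at least $\beta_0n$ eigenvalues are at least $\lambda$, where $\beta_0=\lambda/B^2$.

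Let $\Pi$ project onto their eigenvectors, so that $\Sigma_J\succeq\lambda\Pi$. Lemma 1 gives a set $D\subseteq J$, determined by $F$, with $|D|\ge\beta_0n/8$ and

$$
v^\top\Sigma v\ge\tfrac14\lambda\beta_0\|v\|^2\quad\text{for all }v\text{ supported on }D. \tag{9}
$$

**Step 5: $Z$ avoids the directions of small variance.** Condition also on $Z_{J\setminus D}$. By Step 2 and the condition on $\nu$, each value of a coordinate of $Z_D$ has probability at most $(1+e^{-B})^{-1}$ given the other coordinates. By the chain rule, each value of $Z_D$ has probability at most $(1+e^{-B})^{-|D|}$.

Suppose that $z$ and $z'$ agree outside $D$, and that $z^\top\Sigma z$ and $z'^\top\Sigma z'$ are both at most $c_2n$. Then $(z-z')^\top\Sigma(z-z')\le4c_2n$. By (9), their Hamming distance is at most $\epsilon|D|$, where $\epsilon=128c_2/(\lambda\beta_0^2)$.

Choose $c_2>0$ so small that $\epsilon\le1/2$ and $h_2(\epsilon)\le\frac12\log(1+e^{-B})$. A Hamming ball of that radius has at most $e^{|D|h_2(\epsilon)}$ points. Hence, for a constant $c_3>0$,

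$$
\mathbb P\big(\mathcal R\cap\{Z^\top\Sigma Z\le c_2n\}\big)\le e^{-c_3n}. \tag{10}
$$

**Step 6: conclusion.** By Step 2 and the law of total variance,

$$
\operatorname{Var}(\langle V,Z\rangle\mid Z)\ge\mathbb E(Z^\top\Sigma Z\mid Z).
$$

Suppose that $z$ is spread and that the left side is at most $c_2\gamma n/(2\log L)$ at $z$. By Markov's inequality and (8), the event in (10) has probability at least $\gamma/(2\log L)$ given $Z=z$. The set of such $z$ therefore has probability at most $(2\log L/\gamma)e^{-c_3n}$. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

### C.1 Proof of Theorem 1

Given $T=\tau$, the law of $(U,Z)$ is $Q_{\theta^\star}$ of Lemma 2, with $\omega(u)=\mathbb 1\{T(u)=\tau\}$ and $\nu=w(\tau,\cdot)$. The argument below applies to any $\omega$, which we use in Section C.2.

Let $c_1,C_1$ be the constants of Lemma 2 for $\delta/2$. Choose $r\le1$ with $2rB\le\min(\delta,c_1)/2$, and let $\|\theta-\theta^\star\|\le r$. Since $\|s\|\le Bn$, the ratios $\mu_\theta/\mu_{\theta^\star}$ and $Q_{\theta^\star}/Q_\theta$ are at most $e^{2rBn}$ on their supports.

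On $\mathcal U_\delta$, the vector $Z$ is therefore spread for $Q_\theta$, with constant $\delta/2$, in every direction $a$. Lemma 2 gives

$$
Q_{\theta^\star}\big(\mathcal U_\delta\cap\{a^\top I(\theta)a\le c_1n\}\big)\le C_1e^{-c_1n/2}.
$$

The map $(\theta,a)\mapsto a^\top I(\theta)a$ has Lipschitz constant $O(n^3)$, because its derivatives are second and third central moments of $s$. Take a union bound over a net of mesh $n^{-3}$, which has $O(n^{6p})$ points. This proves the claim given $T=\tau$. Averaging over $\tau$ completes the proof. ∎

### C.2 Proof of Theorem 2

**Lemma 3.** *Let $p=1$, and fix $(T,Z)$ such that $A''\ge v>0$ on $[\theta-d,\theta+d]$. Under $\mu_\theta$,*

$$
\mathbb P(|\hat\theta-\theta|\ge d)\le2e^{-vd^2/8},\qquad
\mathbb P\big(\mathcal C_\alpha\not\subseteq(\theta-d,\theta+d)\big)\le\frac4\alpha e^{-vd^2/4}.
$$

*Proof.* Put

$$
\Gamma(\theta,d)=\tfrac12A(\theta)+\tfrac12A(\theta+d)-A(\theta+d/2), \tag{11}
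$$

which is at least $vd^2/8$. If $\hat\theta\ge\theta+d$, then concavity gives $\ell(\theta+d)\ge\ell(\theta)$. This event has probability at most $\mathbb Ee^{(\ell(\theta+d)-\ell(\theta))/2}=e^{-\Gamma}$.

If $\mathcal C_\alpha$ meets $[\theta+d,\infty)$, then stochastic monotonicity gives $\mu_{\theta+d}(s\le S)>\alpha/2$. Let $S'$ be an independent value of $s$ under $\mu_{\theta+d}$. The mean of $\mu_{\theta+d}(s\le S)$ is

$$
\mathbb P(S'\le S)\le\mathbb Ee^{d(S-S')/2}=e^{-2\Gamma},
$$

and Markov's inequality applies. The lower side is symmetric. ∎

For $p=1$, Theorem 2 follows from Theorem 1 and Lemma 3 with $d=rt/\sqrt n$.

Let $p>1$. Stack the $\varphi_e(u)$ into $\varphi(u)\in\mathbb R^{pn}$, so that $\|\varphi(u)\|\le B\sqrt n$. Given $(T,\zeta)$, the law of $(U,Z)$ has the form in Lemma 2, with

$$
\omega(u)=\mathbb 1\{T(u)=\tau\}\exp\{-\|\zeta-\varphi(u)\|^2/(2\sigma^2)\}.
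$$

With probability at least $1-e^{-pn/2}$, we have $\|G\|\le2\sqrt{pn}$. In that case any $u,u'$ with summary $\tau$ satisfy

$$
\log\frac{\omega(u)}{\omega(u')}\le\frac{2B\sqrt n\,(\|\zeta\|+B\sqrt n)}{\sigma^2}\le n\Big(\frac{4B^2}{\sigma^2}+\frac{4B\sqrt p}\sigma\Big).
$$

Choose $\sigma_0$ so that the right side is at most $\delta n/2$. Then $\mathcal U_\delta$ implies (4), with $\delta/2$, for the law of $U$ given $(T,Z,\zeta)$. By Section C.1, on $\mathcal U_\delta$ and outside an event of probability $Ce^{-cn}$, the new conditional log-likelihood has curvature at least $cn$ on a ball of radius $r$ about $\theta^\star$.

Its score at $\theta^\star$ is $\Xi=S-\mathbb E(S\mid T,Z,\zeta)$. Put

$$
N_0=S-\sum_eZ_e\zeta_e=-\sigma\sum_eZ_eG_e.
$$

Then $\Xi=N_0-\mathbb E(N_0\mid T,Z,\zeta)$. Given $Z$, the vector $N_0$ is centered normal with covariance at most $\sigma^2n\,\mathrm{Id}_p$. Convexity and Jensen's inequality give

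$$
\mathbb Ee^{\|\Xi\|^2/(16\sigma^2n)}\le\mathbb Ee^{\|N_0\|^2/(4\sigma^2n)}\le2^{p/2}.
$$

Suppose that the curvature bound holds and $\|\Xi\|<cnr/2$. The log-likelihood is then smaller on the boundary of the ball than at its center. Its maximizer therefore exists, is unique, and satisfies $\|\hat\theta-\theta^\star\|\le\|\Xi\|/(cn)$. An error of at least $t/\sqrt n$ thus requires $\|\Xi\|\ge crt\sqrt n/2$. Markov's inequality completes the proof. ∎

### C.3 Proof of Corollary 1

Fix a unit vector $a$, and put $V^a_e=\langle a,\varphi_e(U)\rangle$. By Assumption 2(c), at least $n/(2B^3)$ indices have $\operatorname{Var}\langle a,\varphi_e(U^\circ)\rangle\ge1/(2B)$. By 2(b), we can choose $m\ge n/(2B^5)$ of them that depend on disjoint blocks of coordinates.

Fix $v\in\mathbb R^n$. For each chosen $e$, some configuration of its block gives $(V_e^a-v_e)^2\ge1/(2B)$. By 2(a), that configuration has probability at least $\kappa_0=(1+e^B)^{-B}$ given $Z$ and all coordinates outside the block. The number of such occurrences therefore dominates a binomial variable with parameters $(m,\kappa_0)$. It exceeds $\kappa_0m/2$ with probability at least $1-e^{-\kappa_0m/8}$. With $c_0=\kappa_0/(64B^6)$, this gives

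$$
\mathbb P(\|V^a-v\|^2\le4c_0n\mid Z)\le e^{-4c_0n}.
$$

Summing over the values of $T$,

$$
\mathbb E\Big[\sup_v\mu_{\theta^\star}(\|V^a-v\|^2\le4c_0n)\Bigm|Z\Big]
=\sum_\tau\sup_v\mathbb P(T=\tau,\ \|V^a-v\|^2\le4c_0n\mid Z)\le e^{-3c_0n}.
$$

So the supremum exceeds $e^{-c_0n}$ with probability at most $e^{-2c_0n}$.

Take a union bound over a $\sqrt{c_0}/B$-net of the unit sphere, whose size depends only on $(B,p)$. If $a'$ is the net point nearest to $a$, then $\|V^a-V^{a'}\|\le\sqrt{c_0n}$. Hence (4) holds for all $a$ with $\delta=c_0$. The error bound follows from Theorem 2. ∎

## Appendix D: Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

*1 implies 2.* Given $\eta$, choose $\delta$ with $\limsup\mathbb P(R<\delta n)\le\eta/2$. By (5) and Theorem 1, we have $A''\ge cn$ on $[\theta^\star-r,\theta^\star+r]$ with probability at least $1-\eta/2-o(1)$. This event depends only on $(T,Z)$, so it has the same probability under every $\mathbb P_\theta$. Apply Lemma 3 for $|\theta-\theta^\star|\le r/2$, with $d=C/\sqrt n$ and $C$ large.

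*2 implies 3.* This is immediate.

*3 implies 1.* Fix a small $\eta>0$, and take the corresponding $r$ and $C$. Assume $\theta^\star\ge0$; otherwise change the signs of $s$ and $\theta$. Let $d=3C/\sqrt n$.

For large $n$, whenever $\theta$ and $\theta+d$ lie within $r$ of $\theta^\star$, the estimator separates $\mathbb P_\theta$ from $\mathbb P_{\theta+d}$ with both error probabilities at most $2\eta$. Their total variation distance is thus at least $1-4\eta$, and their Hellinger affinity is at most $\sqrt{8\eta}$. That affinity equals $\mathbb Ee^{-\Gamma(\theta,d)}$, with $\Gamma$ as in (11). Therefore

$$
\mathbb P(\Gamma(\theta,d)\le1)\le8\sqrt\eta.
$$

Place $m=\lfloor r/(2d)\rfloor$ consecutive intervals of length $d$ in $[\theta^\star+r/2,\theta^\star+r]$. By Markov's inequality, with probability at least $1-16\sqrt\eta$, at least half of them have $\Gamma>1$. Convexity gives $\Gamma(\theta,d)\le\frac d4(A'(\theta+d)-A'(\theta))$. On that event, for large $n$,

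$$
A'(\theta^\star+r)-A'(\theta^\star+r/2)\ge\frac{2m}d\ge\frac{rn}{18C^2}.
$$

Let $s_+$ be the maximum of $s(\cdot,Z)$ on the observed level set of $T$. Then $A'\le s_+$, $A(\theta)-\theta s_+\ge0$, and $R=A(\theta^\star)-\theta^\star s_+$. Consequently

$$
R\ge\int_{\theta^\star}^{\theta^\star+r/2}\big(s_+-A'(\theta)\big)\,d\theta\ge\frac{r^2n}{36C^2}.
$$

Since $\eta$ was arbitrary, $n/R$ is bounded in probability. ∎

### D.2 Proof of Theorem 4

*Part 1.* The mean $\mathbb Ee^{-R}$ is the success probability of the best guess of $U$ from $(T,Z)$. For each $z$, this guess takes at most $|T|$ values. Splitting according to whether $\iota\le\log|T|+\delta n$ gives

$$
\mathbb Ee^{-R}\le e^{-\delta n}+|T|\,e^{-\log|T|-\delta n}=2e^{-\delta n}.
$$

Thus $\mathbb P(R<\delta n/2)\le2e^{-\delta n/2}$. Now apply (5) and Theorem 2.

*Part 2.* We use the random binning argument for the Slepian–Wolf theorem [21]. Assign to each $u$ an independent uniform value $T'(u)\in\{1,\dots,M\}$. Let $s_+(u,z)$ be the maximum of $s(u',z)$ over all $u'$ with the same $(T,T')$ as $u$.

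If $s_+(u,z)>s(u,z)$, then, because $\theta^\star\ge0$, some $u'\ne u$ has $T'(u')=T'(u)$ and $\mathbb P(u'\mid z)\ge\mathbb P(u\mid z)$. At most $1/\mathbb P(u\mid z)$ vectors satisfy the last inequality, and each shares the bin of $u$ with probability $1/M$. Averaging over the assignment shows that some $T'$ satisfies

$$
\mathbb P(s_+>s)\le\eta+e^{-\delta n}.
$$

Fix this $T'$. For $\theta\ge\theta^\star$, define

$$
\mathbb P'(u,z)\propto\mathbb P(u,z)\exp\{-(\theta-\theta^\star)(s_+(u,z)-s(u,z))\}.
$$

Since $s_+$ is a function of $(T,T',z)$, this law has the form (2) with parameter $\theta$. Changing one coordinate of $z$ changes $s_+$ by at most one, which gives the stated form of Assumption 1.

The normalizing sum is at most one, so $\mathbb P'\ge\mathbb P$ on $\{s_+=s\}$. The total variation distance is therefore at most $\mathbb P(s_+>s)$. For $\theta^\star\le0$, use the minimum in place of the maximum. ∎

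## Appendix E: Proofs of Theorem 5 and Corollary 2

### E.1 Proof of Theorem 5

The argument rests on the fact, due to Hadar, Liu, Polyanskiy and Shayevitz [12], that a short message carries little information about a correlation.

Fix $t\in\mathbb R$ and put $d=t/\sqrt{\mathcal I_n}$. Note that $\mathcal I_n$ is of order $n$. Let $q_e'$ have the same margins as $q_e$ and log odds ratio $\theta^\star+d$. Then

$$
q_e'(a,b)=q_e(a,b)+(-1)^{a+b}\epsilon_e,\qquad \epsilon_e=dI_e+O(d^2).
$$

Let $\mathbb P'$ be the product of these tables. They are constant on strata, so $\mathbb P'$ has the form (2) with parameter $\theta^\star+d$. Hence

$$
\log\frac{\mathbb P'(U,Z)}{\mathbb P(U,Z)}=\log\frac{\mathbb P'(T,Z)}{\mathbb P(T,Z)}+\ell(\theta^\star+d)-\ell(\theta^\star). \tag{12}
$$

By Taylor expansion, the left side is $t\Lambda_n-t^2/2+o_P(1)$, where

$$
\Lambda_n=\mathcal I_n^{-1/2}\sum_e\frac{(-1)^{U_e+Z_e}I_e}{q_e(U_e,Z_e)}.
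$$

The summands are independent, bounded and centered, with variances $I_e$. Thus $\Lambda_n\to N(0,1)$ in distribution.

We next show that the first term on the right of (12) is $o_P(1)$. Write $q_e$ as a mixture that gives weight $2\kappa$ to a pair of independent fair bits. Then $q'_e$ is the same mixture, with those bits given correlation $\rho_e=2\epsilon_e/\kappa$. Let $J$ be the set of dyads drawn from this component. Let $F$ record $J$ and the values $(U_e,Z_e)$ outside $J$.

The variable $F$ has the same law under $\mathbb P$ and $\mathbb P'$. Given $F$, each of $T$ and $Z_J$ has the same law under both, and the two are independent under $\mathbb P$. The conditional Kullback–Leibler divergence of the laws of $(T,Z)$ is therefore the mutual information $\mathsf I(T;Z_J)$ under $\mathbb P'(\cdot\mid F)$.

For fair bits $U_e,Z_e$ with correlation $\rho_e$, every Markov chain $\Upsilon-U_e-Z_e$ satisfies $\mathsf I(\Upsilon;Z_e)\le\rho_e^2\,\mathsf I(\Upsilon;U_e)$ [12, Lemma 1]. Put $\bar\rho=\max_e|\rho_e|=O(n^{-1/2})$. With indices ranging over $J$,

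$$
\mathsf I(T;Z_J)=\sum_e\mathsf I(T,Z_{<e};Z_e)\le\bar\rho^2\sum_e\mathsf I(T,Z_{<e};U_e)\le\bar\rho^2\sum_e\mathsf I(T,U_{<e};U_e)=\bar\rho^2\,\mathsf I(T;U_J).
$$

This is at most $\bar\rho^2\log|T|=o(1)$. By data processing and Pinsker's inequality, the two laws of $(T,Z)$ have total variation distance $o(1)$. Their likelihood ratio thus tends to one in probability.

It follows from (12) that, for each fixed $t$,

$$
\ell(\theta^\star+t/\sqrt{\mathcal I_n})-\ell(\theta^\star)=t\Lambda_n-t^2/2+o_P(1).
$$

The left side is concave in $t$. For concave processes, such a pointwise expansion with tight $\Lambda_n$ implies that the maximizer is $\Lambda_n+o_P(1)$ [13]. ∎

### E.2 Proof of Corollary 2

Given $(T,Z)$, each tail probability in $\pi(\theta^\star)$ is a valid $p$-value, which gives the coverage. The inclusion follows from Theorem 1, Corollary 1 and Lemma 3 with $d=rt/\sqrt n$.

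The Benjamini–Yekutieli procedure controls the false discovery rate for valid $p$-values under arbitrary dependence [2]. With $m=\binom K2$ hypotheses, it rejects every $p$-value that is at most $\alpha/(m\sum_{i\le m}i^{-1})$, and this bound is at least $\alpha/K^4$. Apply part 1 at level $\alpha/K^4$. ∎
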